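\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,bm,booktabs}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\w}{\mathsf{w}}

\begin{document}

\title{Noise-Induced Memory and Spectral Regularization in Linear Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise can increase the memory of a linear reservoir whose readout discards small principal components. We determine which other regularizations share this property. We consider all stable linear reservoirs with white input, exact covariances, and a spectral filter that is held fixed as the noise varies. We give necessary and sufficient conditions on the filter for three guarantees: the memory capacity never exceeds its noiseless value, the capacity never increases with noise, and the memory at each delay never increases with noise. Ridge regression and early stopping satisfy only the first. The second fails for every filter whose residual decays faster than the inverse square root of the eigenvalue. Noise can multiply the memory at one delay by at most $9/8$ under ridge regression and by at most $1.2984\ldots$ under early stopping, and both constants are sharp. For these two filters the increase is also bounded by the gap in the memory uncertainty relation. Under ridge regression the effect is absent if the squared norm of the connection matrix is at most $4\sqrt3-6$, which is again sharp. It is also absent in the large-size limit of random Gaussian networks at any fixed spectral radius below one.
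\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
A reservoir computer recovers its past inputs through a linear readout of its present state. The quality of this recovery is measured by the memory function and by its sum over delays, the memory capacity~\cite{Jaeger2002}. When the readout is the least-squares one, additive noise can only lower these quantities~\cite{White2004,Ramachandran2026}. The readouts used in practice, however, are regularized, commonly by ridge regression~\cite{Lukosevicius2009}.

Several benefits of noise are known. It acts as a regularizer when data are limited~\cite{Bishop1995,Kobak2020}, it can improve forecasts of chaotic systems~\cite{Zhai2022}, and it can move capacity from one task to another in a nonlinear system~\cite{Kotoku2026}. Haruna and Nakajima~\cite{HN2026} found a benefit that requires neither limited data, feedback, nor nonlinearity. Under \textit{principal component regularization (PCR)}, which removes the directions whose variance is below a threshold, the capacity of a linear reservoir can peak at a positive noise strength. They named this \textit{noise-induced memory (NIM)} and traced it to eigenvalues that the noise lifts over the threshold. This explanation suggests that a regularization without a threshold, such as ridge regression, should be free of NIM.

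Here, we ask which regularizations admit NIM and how large it can be. To our knowledge, this question has not been considered before. We answer it for spectral filters~\cite{Engl1996} acting on stable linear reservoirs with exact covariances, the filter being fixed as the noise varies. There are three distinct levels of immunity to NIM, and we characterize each of them. Ridge regression and early stopping reach only the lowest level. We find the largest factor by which noise can raise the memory at a single delay, for every filter. For ridge regression and early stopping, we show that such an increase requires a gap between the memory function and the harmonic memory function of Ref.~\cite{HN2026}. Finally, for ridge regression, we find the exact norm threshold for NIM and prove that the three network families of Ref.~\cite{HN2026} do not display it, the Gaussian one in the limit of large size.

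The single-delay results rest on the theory of operator monotone functions~\cite{Loewner1934}, in the strong form given by Ameur's interpolation theorem~\cite{Ameur2003}. The link to that theory is a construction showing that reservoirs realize essentially every pair of signal and noise covariances. The treatment of Gaussian networks extends a calculation of Zavatone-Veth~\cite{ZV2026}.

Section~\ref{sec:model} defines the reservoirs and the filters. Section~\ref{sec:results} gives the classification, then the sharp gains, and then the results on particular networks. Section~\ref{sec:conclusion} discusses the scope of the results. The longer derivations are in the appendices.

\section{Model}
\label{sec:model}
A \textit{reservoir} is a pair $(W,\bm v)$, where $W$ is a real $N\times N$ matrix with spectral radius less than $1$ and $\bm v\in\mathbb R^N$. Its state obeys
\begin{equation}
\bm x(t+1)=W\bm x(t)+s(t+1)\bm v+\bm z(t).
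\end{equation}
The input $s$ and the noise $\bm z$ are centered, white, and mutually uncorrelated, with variance $1$ and covariance $\beta I$, respectively. All neurons are read out. In the stationary state,
\begin{equation}
\bm p_k=\langle s(t-k)\bm x(t)\rangle=W^k\bm v,\qquad
C=\langle\bm x(t)\bm x(t)^\T\rangle=C_0+\beta C_n,
\end{equation}
where $C_0=\sum_{k\ge0}\bm p_k\bm p_k^\T$ and $C_n=\sum_{k\ge0}W^kW^{k\T}$ are the unique solutions of
\begin{equation}
C_0=WC_0W^\T+\bm v\bm v^\T,\qquad C_n=WC_nW^\T+I.
\label{eq:lyap}
\end{equation}
Inequalities between symmetric matrices refer to the positive semidefinite order, and $\|W\|$ is the operator norm.

A readout weight $\bm u$ reconstructs $s(t-k)$ with coefficient of determination $2\bm u^\T\bm p_k-\bm u^\T C\bm u$. Maximizing over all $\bm u$ gives the memory function, and maximizing over multiples of $\bm p_k$ gives the harmonic memory function:
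\begin{equation}
m(k;\beta)=\bm p_k^\T C^{-1}\bm p_k,\qquad
h(k;\beta)=\frac{\|\bm p_k\|^4}{\bm p_k^\T C\bm p_k}.
\end{equation}
Both vanish if $\bm p_k=\bm0$. If $C$ is singular, it is inverted on its range, which contains $\bm p_k$. The memory uncertainty relation~\cite{HN2026} states that $\Delta(k;\beta)=m(k;\beta)-h(k;\beta)\ge0$. The variational definition shows that $m$ is nonincreasing in $\beta$.

A \textit{filter} is a function $g:[0,\infty)\to[0,\infty)$, not identically zero, with $\mu g(\mu)\le1$. We require it to be continuous except at finitely many positive points, where it is left-continuous. It defines the readout $\bm u=g(C)\bm p_k$, and its \textit{residual} is $r(\mu)=1-\mu g(\mu)$. Our three examples are
\begin{equation}
r(\mu)=\mathbf 1_{\mu\le\epsilon}\ \ \text{(PCR)},\qquad
r(\mu)=\frac{\lambda}{\mu+\lambda}\ \ \text{(ridge)},\qquad
r(\mu)=e^{-\gamma\mu}\ \ \text{(early stopping)},
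\end{equation}
with $\epsilon,\lambda,\gamma>0$. The last is gradient flow on half the squared error, started at $\bm u=\bm0$ and stopped at time $\gamma$. We do not normalize $\bm v$. In these examples, doing so amounts to rescaling $\beta$ and the parameter of the filter.

The regularized memory function and capacity are
\begin{equation}
m_g(k;\beta)=\bm p_k^\T\phi(C)\bm p_k,\qquad
MC_g(\beta)=\sum_{k\ge0}m_g(k;\beta)=\tr\left[C_0\phi(C)\right],
\end{equation}
where $\phi(\mu)=2g(\mu)-\mu g(\mu)^2$. For PCR they are the quantities $m_\epsilon$ and $MC_\epsilon$ of Ref.~\cite{HN2026}. We put $\phi_0=\phi(0)=2g(0)$ and
\begin{equation}
F(y)=\phi(1/y)=y\left[1-r(1/y)^2\right]\qquad(y>0).
\end{equation}
The function $F$ is bounded, satisfies $0\le F(y)\le y$, and tends to $\phi_0$ as $y\to\infty$. The map $\psi(y)\mapsto y\psi(1/y)$ is an involution that preserves concavity. Hence $F$ is concave if and only if $r^2$ is convex.

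\section{Results}
\label{sec:results}

\subsection{Three Levels of Immunity to Noise-Induced Memory}
\label{subsec:levels}
We distinguish three properties of a filter, each required to hold in every reservoir of every size:
\begin{itemize}
\item[(I)] $MC_g(\beta)\le MC_g(0)$ for all $\beta\ge0$.
\item[(II)] $MC_g(\beta)$ is nonincreasing in $\beta$.
\item[(III)] $m_g(k;\beta)$ is nonincreasing in $\beta$ for every $k$.
\end{itemize}
Each property implies the preceding one. The observation of Ref.~\cite{HN2026} is that PCR violates (I).

\medskip
\noindent\textbf{Result 1.} \textit{For every filter,}
\begin{align}
\text{(I)}&\iff r^2\text{ is convex},\label{eq:I}\\
\text{(II)}&\iff F\text{ is differentiable and }F'\text{ is convex},\label{eq:II}\\
\text{(III)}&\iff r(\mu)^2=\int\frac{d\varrho(\nu)}{1+\nu\mu}\ \text{ for a probability measure $\varrho$ on $[0,\infty)$}.\label{eq:III}
\end{align}
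\textit{If (I) or (II) fails, it fails in a reservoir with four neurons.}
\medskip

We prove Eqs.~(\ref{eq:I}) and (\ref{eq:II}) here and Eq.~(\ref{eq:III}) in Sec.~\ref{subsec:gain}. The obstacle to proving necessity is that $C_0$, $C_n$, and $\bm p_k$ all come from one matrix $W$. Appendix~\ref{sec:a1} removes it by proving the following transfer principle. Fix $K\ge1$ and $0\le t\le t'$. If $MC_g(t'/c)\le K\,MC_g(t/c)$ for all $c>0$ and all reservoirs with $2d$ neurons, then
\begin{equation}
\tr\left[A\phi(A+t'B)\right]\le K\tr\left[A\phi(A+tB)\right]
\label{eq:transfer1}
\end{equation}
for all $d\times d$ matrices $A,B\ge0$. If the same hypothesis holds for $m_g(k;\cdot)$ at one fixed delay $k$, then
\begin{equation}
\phi(A+t'B)\le K\phi(A+tB)
\label{eq:transfer2}
\end{equation}
for all such $A$ and $B$.

We begin with (I). Let $\hat F$ be the least concave majorant of $F$. It is nondecreasing, being concave and nonnegative on a half-line. Write $C_0=\sum_ia_i\bm e_i\bm e_i^\T$ with $a_i>0$ and orthonormal $\bm e_i$, and let $\beta>0$. From $a_i\bm e_i\bm e_i^\T\le C$ we get $\bm e_i^\T C^{-1}\bm e_i\le1/a_i$. Jensen's inequality then gives
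\begin{equation}
MC_g(\beta)=\sum_ia_i\,\bm e_i^\T F(C^{-1})\bm e_i
\le\sum_ia_i\hat F\left(\bm e_i^\T C^{-1}\bm e_i\right)
\le\sum_ia_i\hat F(1/a_i).
\label{eq:majorant}
\end{equation}
Since $MC_g(0)=\sum_ia_iF(1/a_i)$, the condition $\hat F\le KF$ implies $MC_g(\beta)\le K\,MC_g(0)$.

Conversely, suppose that this bound holds in all reservoirs with four neurons. Let $y=\theta y_1+(1-\theta)y_2$ with $y_1,y_2>0$ and $0\le\theta\le1$. Put $\bm e=(\sqrt\theta,\sqrt{1-\theta})^\T$, $A=\bm e\bm e^\T/y$, and $X=\diag(1/y_1,1/y_2)$. We have $A\le X$ because $\bm e^\T X^{-1}\bm e=y$. Equation~(\ref{eq:transfer1}) with $B=X-A$, $t=0$, and $t'=1$ gives
\begin{equation}
\theta F(y_1)+(1-\theta)F(y_2)\le KF(y).
\end{equation}
The supremum of the left-hand side at fixed $y$ is $\hat F(y)$. Thus the universal bound $MC_g(\beta)\le K\,MC_g(0)$ is equivalent to $\hat F\le KF$. The case $K=1$ is Eq.~(\ref{eq:I}).

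Ridge regression and early stopping therefore satisfy (I). For PCR we have $\hat F(y)=\min(y,1/\epsilon)$, and Eq.~(\ref{eq:majorant}) bounds the induced capacity by the discarded variance in every reservoir:
\begin{equation}
MC_\epsilon(\beta)-MC_\epsilon(0)\le\frac1\epsilon\sum_{a_i\le\epsilon}a_i.
\end{equation}

We turn to (II). Suppose for the moment that $\phi$ is continuously differentiable on $(0,\infty)$, and let $\beta>0$. We work in an orthonormal eigenbasis of $C$, with eigenvalues $\mu_i=1/y_i$, and put $P=C^{-1/2}C_0C^{-1/2}$, so that $0\le P\le I$. In this basis,
\begin{equation}
(C_0)_{ij}=\sqrt{\mu_i\mu_j}\,P_{ij},\qquad
\beta(C_n)_{ij}=\sqrt{\mu_i\mu_j}\,(\delta_{ij}-P_{ij}).
\end{equation}
By the Daleckii--Krein formula~\cite{Bhatia1997}, $\partial_\beta\phi(C)$ has entries $\phi[\mu_i,\mu_j](C_n)_{ij}$. The brackets denote the divided difference, which is the derivative when the arguments coincide. Since $\mu_i\mu_j\phi[\mu_i,\mu_j]=-F[y_i,y_j]$, we obtain
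\begin{align}
-\beta\,\partial_\beta MC_g&=\sum_iF'(y_i)P_{ii}-\sum_{i,j}F[y_i,y_j]P_{ij}^2\nonumber\\
&=\sum_iF'(y_i)(P-P^2)_{ii}+\sum_{i,j}\Theta(y_i,y_j)P_{ij}^2,
\label{eq:identity}
\end{align}
where
\begin{equation}
\Theta(y,y')=\frac{F'(y)+F'(y')}{2}-F[y,y']
\end{equation}
is the error of the trapezoidal rule for the mean of $F'$ between $y$ and $y'$.

If $F'$ is convex, then it is continuous and $\Theta\ge0$. Moreover, $F'$ tends to $0$ at infinity because $F$ is bounded, so convexity makes it nonincreasing and nonnegative. Both sums in the last line of Eq.~(\ref{eq:identity}) are then nonnegative. Together with continuity at $\beta=0$, this proves (II).

Conversely, suppose that (II) holds for four neurons. By Eq.~(\ref{eq:transfer1}), $\tr[A\phi(A+tB)]$ is nonincreasing in $t$ for all $2\times2$ matrices $A,B\ge0$. This property passes to $\phi(\theta\,\cdot)$ for $\theta>0$, and hence to
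\begin{equation}
\phi_j(\mu)=\int\phi(\theta\mu)\zeta_j(\theta)\,d\theta\qquad(j\ge2),
\end{equation}
where $\zeta_j$ is a smooth probability density supported in $(1-1/j,1)$. The functions $F_j(y)=\phi_j(1/y)$ are smooth, lie between $0$ and $\sup\phi$, and converge pointwise to $F$.

The derivation of Eq.~(\ref{eq:identity}) did not use Eq.~(\ref{eq:lyap}). We may therefore apply it to $\phi_j$ at $t=1$, with $A+B=X=\diag(1/y_1,1/y_2)$ and $A=X^{1/2}PX^{1/2}$, where $P$ is the projection whose four entries are $1/2$. The first sum vanishes, and we find $\Theta_j(y_1,y_2)\ge0$. As $y_2\to y_1$, we have $\Theta_j(y_1,y_2)/(y_2-y_1)^2\to F_j'''(y_1)/12$, so $F_j'$ is convex. As above, it is then nonnegative and nonincreasing, whence $0\le F_j'(y)\le(\sup\phi)/y$. A subsequence of these convex functions converges locally uniformly to a convex function, and integration identifies the limit as $F'$. This proves Eq.~(\ref{eq:II}).

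Property (II) is very restrictive. It implies that $F\le\phi_0$, so $\phi_0>0$, and that $F(y)/y=\int_0^1F'(\theta y)\,d\theta$ is convex. This function is at most $1$ everywhere and at most $1/2$ at $y=2\phi_0$. It therefore lies below $1-y/(4\phi_0)$ for $y\le2\phi_0$. In terms of the residual,
\begin{equation}
r(\mu)^2\ge\frac{1}{4\phi_0\mu}\qquad\text{for }\mu\ge\frac1{2\phi_0}.
\label{eq:barrier}
\end{equation}
Equality holds for the filter with $F'(y)=\max\{1-y/(2\phi_0),0\}$, which satisfies (II). Consequently, \textit{every filter with $\sqrt\mu\,r(\mu)\to0$ as $\mu\to\infty$ has a four-neuron reservoir in which more noise can give more capacity.} In the language of inverse problems~\cite{Engl1996}, (II) excludes every qualification above $1/2$. Ridge regression and early stopping both fail it.

For ridge regression, the mechanism can be seen with three neurons. Let $\bm v=(1,1,0)^\T/\sqrt2$, and let the only nonzero entry of $W$ be $w_{23}=\sqrt{\kappa-1}$. Then $C_0=\bm v\bm v^\T$, $C_n=\diag(1,\kappa,1)$, and $MC_g=m_g(0;\beta)$. The ridge weight satisfies $m_g=\bm p_k^\T\bm u+\lambda\|\bm u\|^2$, and the Sherman--Morrison formula gives
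\begin{equation}
1-MC_g(\beta)=2\lambda\,\frac{2\lambda+\theta_1(1-\theta_1)+\theta_2(1-\theta_2)}{(2\lambda+\theta_1+\theta_2)^2},\qquad
\theta_1=\frac{\lambda}{\lambda+\beta},\quad\theta_2=\frac{\lambda}{\lambda+\kappa\beta}.
\label{eq:three}
\end{equation}
Take $\kappa=\lambda^{-2}$ and let $\lambda\to0$. The error is asymptotic to $2\lambda/9$ at $\beta=\lambda^3$, but to $8\lambda^2$ at the larger noise strength $\beta=\lambda^2$. Noise thus reduces the error by an arbitrarily large factor. The penalty makes the readout share its weight between a clean neuron and a noisy one, and stronger noise makes it abandon the noisy one.

\subsection{Largest Gain at a Single Delay}
\label{subsec:gain}
Let $\mathcal S$ be the set of functions
\begin{equation}
\chi(\mu)=\int\frac{\nu}{1+\nu\mu}\,d\varrho(\nu),
\end{equation}
where $\varrho$ is a probability measure on $[0,\infty)$ with finite mean. The largest gain that noise can produce is the multiplicative distance from $\phi$ to $\mathcal S$.

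\medskip
\noindent\textbf{Result 2.} \textit{Fix a filter, a delay $k$, and $K\ge1$. The following are equivalent.}
\begin{itemize}
\item[(a)] \textit{$m_g(k;\beta')\le K\,m_g(k;\beta)$ in every reservoir, for all $\beta'\ge\beta\ge0$.}
\item[(b)] \textit{$m_g(k;\beta')\le K\,m_g(k;0)$ in every reservoir, for all $\beta'\ge0$.}
\item[(c)] \textit{There is $\chi\in\mathcal S$ such that}
\begin{equation}
\chi\le\phi\le K\chi.
\label{eq:sandwich}
\end{equation}
\end{itemize}

Suppose that (c) holds, and let $C\le C'$ be the covariances at $\beta$ and $\beta'$. Inversion reverses the matrix order, so $\chi(C')\le\chi(C)$. Hence $\phi(C')\le K\chi(C')\le K\chi(C)\le K\phi(C)$, which gives (a). Statement (b) is a special case of (a). By Eq.~(\ref{eq:transfer2}), (b) implies $\phi(A')\le K\phi(A)$ whenever $0\le A\le A'$. Appendix~\ref{sec:a2} deduces (c) from this inequality.

For $K=1$, condition (c) says that $\phi\in\mathcal S$. Since $r^2=1-\mu\phi$, this proves Eq.~(\ref{eq:III}). The mean of $\varrho$ there is automatically finite, as $\phi$ is bounded.

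We denote the least admissible $K$ by $\Gamma$, with $\Gamma=\infty$ if there is none. It often has a closed form. If $\chi\in\mathcal S$ and $\chi\le\phi$, then $\varrho$ has mean at most $\phi_0$. Jensen's inequality gives $\chi\le\chi_*$, where $\chi_*(\mu)=\phi_0/(1+\phi_0\mu)$ also belongs to $\mathcal S$. If $\phi_0=0$, as for PCR, we get $\Gamma=\infty$. If $\phi_0>0$ and $r(\mu)^2\le1/(1+\phi_0\mu)$, then $\chi_*\le\phi$, so $\chi_*$ is the best choice and
\begin{equation}
\Gamma=\sup_{\mu>0}\phi(\mu)\left(\mu+\phi_0^{-1}\right).
\end{equation}
This covers ridge regression, where $\phi_0=2/\lambda$, and early stopping, where $\phi_0=2\gamma$:
\begin{align}
\Gamma_{\rm ridge}&=\max_{\mu>0}\left[1+\frac{\lambda\mu}{2(\mu+\lambda)^2}\right]=\frac98,\\
\Gamma_{\rm stop}&=\max_{x>0}\,(1-e^{-x})\left(1+\frac1x\right)=1.2984\ldots.
\end{align}
The second maximum also occurs in the risk comparison of gradient flow and ridge regression by Ali, Kolter, and Tibshirani~\cite{Ali2019}. Because (a) and (b) are equivalent, these gains are approached even relative to the noiseless reservoir. By (I), such a gain is offset by losses at other delays. Table~\ref{tab:1} collects the examples.

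\begin{table}[h]
\caption{Immunity to NIM and the sharp gain $\Gamma$ at a single delay.}
\label{tab:1}
\begin{tabular}{lcccc}
\toprule
Filter & (I) & (II) & (III) & $\Gamma$\\
\midrule
PCR & no & no & no & $\infty$\\
Early stopping & yes & no & no & $1.2984\ldots$\\
Ridge & yes & no & no & $9/8$\\
$r(\mu)=(1+\phi_0\mu)^{-1/2}$ & yes & yes & yes & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Harmonic Memory and Networks without Noise-Induced Memory}
\label{subsec:networks}
We now ask which reservoirs display NIM under smooth filters. The first restriction comes from the memory uncertainty relation.

\medskip
\noindent\textbf{Result 3.} \textit{Suppose that $r^2$ and $\phi$ are convex, as they are for ridge regression and early stopping. Then in every reservoir, for all $k$ and $\beta'\ge\beta\ge0$,}
\begin{equation}
m_g(k;\beta')-m_g(k;\beta)\le\Delta(k;\beta).
\label{eq:gap}
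\end{equation}

We may assume $b=\|\bm p_k\|^2>0$. Let $\pi_i$ be the fraction of $b$ carried by the $i$th eigenvector of $C$. Then $m=b\sum_i\pi_i/\mu_i$, $h=b/\sum_i\pi_i\mu_i$, and $m_g=b\sum_i\pi_i\phi(\mu_i)$, with sums over $\mu_i>0$. Jensen's inequality for the convex function $\phi$ and for the concave function $F$ gives
\begin{equation}
bF(h/b)\le m_g\le bF(m/b).
\end{equation}
We use the upper bound at $\beta'$, the lower bound at $\beta$, and $m(k;\beta')\le m(k;\beta)$. Since $F$ is concave and $0\le F(y)\le y$, it is nondecreasing with slope at most $1$. Equation~(\ref{eq:gap}) follows. In particular, once the uncertainty relation is an equality, no further noise can raise the memory at that delay.

The second restriction is on the size of the connections.

\medskip
\noindent\textbf{Result 4.} \textit{Consider ridge regression with any $\lambda>0$. If}
\begin{equation}
\|W\|^2\le\alpha_*=4\sqrt3-6=0.9282\ldots,
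\label{eq:threshold}
\end{equation}
\textit{then $m_g(k;\beta)$ is nonincreasing in $\beta$ for every $k$. For every $\alpha>\alpha_*$, there is a reservoir with $\|W\|^2\le\alpha$ in which $\partial_\beta m_g(k;0)>0$ for all $k\ge1$.}
\medskip

Put $R=(C+\lambda I)^{-1}$ and $\bm u=R\bm p_k$. Since $\phi(C)=R+\lambda R^2$ and $\partial_\beta R=-RC_nR$,
\begin{equation}
\partial_\beta m_g(k;\beta)=-(C_n\bm u)^\T(I+2\lambda R)\bm u.
\label{eq:ridgeder}
\end{equation}
We use the classical angle criterion for products of positive matrices~\cite{Strang1962,Gustafson1968}. By the Kantorovich inequality, a positive definite matrix with condition number $\kappa$ turns a vector through an angle of at most $\arccos[2\sqrt\kappa/(1+\kappa)]$, and this angle is attained. As $I\le I+2\lambda R\le3I$, this matrix turns $\bm u$ by at most $30^\circ$. Under Eq.~(\ref{eq:threshold}), $I\le C_n\le(1-\alpha_*)^{-1}I=(7+4\sqrt3)I$, so $C_n$ turns $\bm u$ by at most $60^\circ$. The two vectors in Eq.~(\ref{eq:ridgeder}) thus have a nonnegative inner product. Appendix~\ref{sec:a3} constructs the reservoirs for $\alpha>\alpha_*$.

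Finally, we consider the three linear families of Ref.~\cite{HN2026}. Each has a parameter $0<\alpha<1$ and an input weight $\bm v$ that is uniform on the unit sphere. A distributed shift register has $W=\sqrt\alpha\sum_{i<N}\bm v_{i+1}\bm v_i^\T$ for an orthonormal basis with $\bm v_1=\bm v$, and $C_0$ and $C_n$ are both diagonal in this basis. A random orthogonal network has $WW^\T=\alpha I$, so $C_n=(1-\alpha)^{-1}I$. In both cases $C_0$ and $C_n$ commute. Noise then raises the eigenvalues of $C$ without moving its eigenvectors, and no filter with nonincreasing $\phi$ gives NIM.

A random Gaussian network (RGN) has $W=\sqrt\alpha J/\rho(J)$. Here $J$ is independent of $\bm v$ and has independent centered Gaussian entries of variance $1/N$, and $\rho(J)$ is its spectral radius. The covariances no longer commute. Moreover $\|W\|^2\to4\alpha$, so Eq.~(\ref{eq:threshold}) covers only $\alpha<\alpha_*/4\approx0.232$. Nevertheless, the conclusion extends to all $\alpha<1$.

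\medskip
\noindent\textbf{Result 5.} \textit{Fix $0<\alpha<1$, $\lambda>0$, and a delay $k$. For each $\beta>0$, the ridge memory $m_g(k;\beta)$ of an RGN converges in probability as $N\to\infty$. The limit is deterministic and strictly decreasing in $\beta$.}
\medskip

The proof is in Appendix~\ref{sec:a4}. It expresses the limit through the iterates of one function and shows that this function is convex in logarithmic coordinates.

\section{Concluding Remarks}
\label{sec:conclusion}
NIM has two sources. The one identified in Ref.~\cite{HN2026} is that $\phi$ increases somewhere, so that raising an eigenvalue can help. The other is that noise rotates the eigenvectors of $C$. The second source operates even when $\phi$ is smooth, decreasing, and convex. Equation~(\ref{eq:barrier}) shows the price of excluding it in all reservoirs: the filter must leave a residual of order at least $\mu^{-1/2}$ in the strongest principal components. The effect differs from the regularizing action of noise in Refs.~\cite{Bishop1995,Kobak2020}, since there is no estimation error here for the noise to reduce.

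The sharp constants describe worst cases. In our construction the gain $\Gamma$ is approached by slow reservoirs that hold little memory at each individual delay. Results 4 and 5 show that under ridge regression several standard architectures display no gain at all. We have not determined the largest ratio $MC_g(\beta')/MC_g(\beta)$ with $\beta'>\beta$ for ridge regression, which by Results 1 and 2 lies in $(1,9/8]$. Nor do we know whether Result 5 holds for early stopping.

\appendix

\section{Derivation of Eqs.~(\ref{eq:transfer1}) and (\ref{eq:transfer2})}
\label{sec:a1}
Let $A$ and $B$ be positive definite $d\times d$ matrices and let $\bm p\in\mathbb R^d$. There is an invertible $L$ with $A=LL^\T$ and $B=L\diag(b_i)L^\T$. Write $\bm p=L\bm\xi$. We call the triple $(A,B,\bm p)$ generic if the $b_i$ are distinct and no $\xi_i$ vanishes. Generic triples are dense among all triples with $A,B\ge0$.

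For a generic triple, define $H=L\tilde HL^{-1}$ by
\begin{equation}
\tilde H_{ii}=-\frac{\xi_i^2}{2},\qquad
\tilde H_{ij}=\frac{b_i\xi_i\xi_j}{b_j-b_i}\quad(i\ne j).
\end{equation}
Similar matrices occur in balanced parametrizations of linear systems~\cite{Ober1987}. We have $\tilde H_{ij}+\tilde H_{ji}=-\xi_i\xi_j$ and $\tilde H_{ij}b_j+b_i\tilde H_{ji}=-\delta_{ij}b_i\xi_i^2$. Therefore
\begin{equation}
HA+AH^\T=-\bm p\bm p^\T,\qquad HB+BH^\T=-D,
\end{equation}
where $D=L\diag(b_i\xi_i^2)L^\T$ is positive definite. By the second equation, all eigenvalues of $H$ have negative real part.

For $\delta>0$, put $E=(I-\delta H)^{-1}$ and $W_1=E(I+\delta H)$. The spectral radius of $W_1$ is less than $1$, and for every matrix $X$,
\begin{equation}
X-W_1XW_1^\T=-2\delta E(HX+XH^\T)E^\T.
\end{equation}
Hence $A-W_1AW_1^\T=\bm v_1\bm v_1^\T$ with $\bm v_1=\sqrt{2\delta}E\bm p$, and $\Sigma=B-W_1BW_1^\T$ is positive definite. Choose $c>0$ with $c\Sigma\ge I$, and consider the reservoir
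\begin{equation}
W=\begin{pmatrix}W_1&(c\Sigma-I)^{1/2}\\0&0\end{pmatrix},\qquad
\bm v=\begin{pmatrix}\bm v_1\\\bm0\end{pmatrix}.
\end{equation}
Substitution into Eq.~(\ref{eq:lyap}) shows that $C_0=A\oplus0$ and $C_n=cB\oplus I$. For fixed $k$, we have $\bm p_k/\sqrt{2\delta}\to\bm p\oplus\bm0$ as $\delta\to0$. Thus
\begin{equation}
MC_g(t/c)=\tr\left[A\phi(A+tB)\right],\qquad
\lim_{\delta\to0}\frac{m_g(k;t/c)}{2\delta}=\bm p^\T\phi(A+tB)\bm p.
\end{equation}

This proves Eq.~(\ref{eq:transfer1}), and Eq.~(\ref{eq:transfer2}) tested on $\bm p$, for generic triples. By continuity, they hold for every triple such that the spectra of $A+tB$ and $A+t'B$ avoid the discontinuities of $\phi$. For arbitrary $A,B\ge0$, the pair $(\theta A,\theta B)$ has this property when $\theta<1$ is close to $1$. Letting $\theta\uparrow1$ and using left-continuity completes the proof.

\section{Derivation of Eq.~(\ref{eq:sandwich})}
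\label{sec:a2}
We assume that $\phi(A')\le K\phi(A)$ whenever $0\le A\le A'$, in every dimension. We use the following theorem of Ameur~\cite{Ameur2003}; this finite-dimensional real form is Theorem 2.5 and Sec.~2.6 of Ref.~\cite{Ameur2014}. Let $X=\diag(\mu_1,\dots,\mu_d)$ with distinct $\mu_i>0$, and let $\bm a,\bm b\in\mathbb R^d$ satisfy
\begin{equation}
\bm b^\T(X+tI)^{-1}\bm b\le\bm a^\T(X+tI)^{-1}\bm a\qquad\text{for all }t>0.
\label{eq:ameur}
\end{equation}
Then there is a real matrix $U$ with $U\bm a=\bm b$, $U^\T U\le I$, and $U^\T X^{-1}U\le X^{-1}$.

First, we show that Eq.~(\ref{eq:ameur}) implies
\begin{equation}
\bm b^\T\phi(X)\bm b\le K\bm a^\T\phi(X)\bm a.
\label{eq:step1}
\end{equation}
For $0<\theta<1$ and $\Lambda>0$, put
\begin{equation}
V=\begin{pmatrix}U\\(I-U^\T U)^{1/2}\end{pmatrix},\qquad
A=\theta VXV^\T,\qquad A'=X\oplus\Lambda I.
\end{equation}
Then $V^\T V=I$, and for large $\Lambda$ we have $V^\T A'^{-1}V\le X^{-1}+\Lambda^{-1}I\le(\theta X)^{-1}$. This says that $\|A'^{-1/2}V(\theta X)^{1/2}\|\le1$, which is equivalent to $A\le A'$. The upper block of $\bm p=V\bm a$ is $\bm b$, and $\phi\ge0$. Hence
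\begin{equation}
\bm b^\T\phi(X)\bm b\le\bm p^\T\phi(A')\bm p\le K\bm p^\T\phi(A)\bm p=K\bm a^\T\phi(\theta X)\bm a.
\end{equation}
Letting $\theta\uparrow1$ gives Eq.~(\ref{eq:step1}).

Second, for a finite positive measure $\sigma$ on the compact interval $[0,\infty]$, put
\begin{equation}
\chi_\sigma(\mu)=\int\frac{1+t}{\mu+t}\,d\sigma(t)\qquad(\mu>0),
\end{equation}
where the integrand is $1$ at $t=\infty$. The total mass of $\sigma$ is $\chi_\sigma(1)$. Fix distinct positive $\mu_1,\dots,\mu_d$ with $\mu_1=1$. The vectors $(\chi_\sigma(\mu_i))_i$ form a convex cone, which is closed by weak compactness of measures of bounded mass. We claim that it meets the box $\prod_i[\phi(\mu_i)/K,\phi(\mu_i)]$.

If it does not, some linear functional $\sum_ic_ix_i$ is nonnegative on the cone and negative on the box. Put $a_i=\sqrt{\max(c_i,0)}$ and $b_i=\sqrt{\max(-c_i,0)}$. Taking point masses for $\sigma$ gives Eq.~(\ref{eq:ameur}). Now evaluate the functional at the corner with $x_i=\phi(\mu_i)$ for $c_i>0$ and $x_i=\phi(\mu_i)/K$ otherwise. We get $K\bm a^\T\phi(X)\bm a<\bm b^\T\phi(X)\bm b$, contrary to Eq.~(\ref{eq:step1}).

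Third, for each $\mu>0$ the condition $\phi(\mu)/K\le\chi_\sigma(\mu)\le\phi(\mu)$ defines a closed subset of the weakly compact set of measures of mass at most $\phi(1)$. These subsets have the finite intersection property, so one $\sigma$ satisfies all the conditions. Since $\phi$ is bounded and $\mu\phi(\mu)\le1$, this measure has no atom at $0$ or $\infty$, and monotone convergence gives $\int(1+t)\,d\sigma(t)\le1$. Let $\varrho$ be the image of $(1+t)\,d\sigma(t)$ under $\nu=1/t$, completed to a probability measure by an atom at $\nu=0$. Its mean is $\chi_\sigma(0+)\le\phi_0$. Thus $\chi_\sigma\in\mathcal S$, and Eq.~(\ref{eq:sandwich}) extends to $\mu=0$ by continuity.

\section{Sharpness of Eq.~(\ref{eq:threshold})}
\label{sec:a3}
We take $\lambda=1$. The general case follows on multiplying $\bm v$ by $\sqrt\lambda$. Choose $\alpha'$ with $\alpha_*<\alpha'<\min(\alpha,1)$, and choose $\ell$ such that $\kappa=\sum_{j=0}^{\ell-1}\alpha'^j>7+4\sqrt3$. Let $W_0$ consist of a shift register of $\ell$ neurons with weights $\sqrt{\alpha'}$ and one isolated neuron. Let $\Pi$ be the plane spanned by the last neuron of the register and the isolated neuron.

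The matrix $W_0$ vanishes on $\Pi$. Its noise covariance $C_n^0$ is diagonal and has eigenvalues $\kappa$ and $1$ on $\Pi$. It therefore turns some unit vector $\bm u_0\in\Pi$ by an angle $\vartheta\in(60^\circ,90^\circ)$. Choose an orthonormal basis $\bm e,\bm f$ of $\Pi$ in which $\bm u_0$ has polar angle $30^\circ$ and $C_n^0\bm u_0$ has polar angle $30^\circ-\vartheta$. For small $\eta>0$, put
\begin{equation}
\bm q=\bm e+\frac{\eta^2}{\sqrt3}\bm f,\qquad
\bm v=\eta^{-1}\bm e,\qquad W=W_0+\eta\,\bm q\bm e^\T.
\end{equation}
As $\eta\to0$, we have $\|W\|^2\to\alpha'$ and $C_n\to C_n^0$. Also $\bm p_k=\eta^{k-1}\bm q$ for $k\ge1$, so
\begin{equation}
C_0=\eta^{-2}\bm e\bm e^\T+(1-\eta^2)^{-1}\bm q\bm q^\T.
\end{equation}

Let $\beta=0$ and $k\ge1$. By the Sherman--Morrison formula, $\bm u=(I+C_0)^{-1}\bm p_k$ is a positive multiple of
\begin{equation}
(I+\eta^{-2}\bm e\bm e^\T)^{-1}\bm q=\eta^2\left(\frac{\bm e}{1+\eta^2}+\frac{\bm f}{\sqrt3}\right).
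\end{equation}
Its direction is independent of $k$ and tends to $\bm u_0$. The restriction of $R=(I+C_0)^{-1}$ to $\Pi$ tends to $\bm f\bm f^\T$, so the polar angle of $(I+2R)\bm u$ tends to $60^\circ$. The angle between $C_n\bm u$ and $(I+2R)\bm u$ thus tends to $30^\circ+\vartheta>90^\circ$. For small $\eta$, the derivative in Eq.~(\ref{eq:ridgeder}) is positive for all $k\ge1$.

\section{Ridge memory of RGNs}
\label{sec:a4}
We use two standard facts. First, $\rho(J)\to1$ and $\|J^j\|\le j+1+o(1)$ for each fixed $j$, in probability~\cite{BaiYin1986,Bai1997}. By submultiplicativity, there are constants $c$ and $\theta<1$ such that, with probability tending to one, $\|W^j\|\le c\theta^j$ for all $j$.

Second, the normalized trace of a word in $W$ and $W^\T$ converges in probability to the trace $\tau$ of the same word in a circular element $\w$ of variance $\alpha$ and its adjoint~\cite{MingoSpeicher2017,ZV2026}. This trace is a sum over the noncrossing pairings that match each $\w$ with a $\w^*$, with a factor $\alpha$ for each pair. The spectral radius of $\w$ is $\sqrt\alpha$, so $G=\sum_{j\ge0}\w^j\w^{*j}$ converges in norm. It satisfies $G=1+\w G\w^*$.

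We first find the limit of $m_g$. Put $Y=(\beta C_n+\lambda I)^{-1}$. On the event above, $Y$ is approximated in norm, uniformly in $N$, by polynomials in the matrices $W^jW^{j\T}$. For a matrix $M$ of bounded norm that is independent of $\bm v$, we have $\bm v^\T M\bm v-N^{-1}\tr M\to0$ in probability. Words with unequal numbers of $\w$ and $\w^*$ have zero trace. Hence, for $i=1,2$,
\begin{equation}
\bm p_j^\T Y^i\bm p_k\to\delta_{jk}S_i,\qquad
S_i=\tau\left[(\beta G+\lambda)^{-i}\w^k\w^{*k}\right].
\end{equation}
Write $S=S_1$. Since $\|\bm p_j\|\le c\theta^j$,
\begin{equation}
(C+\lambda I)Y\bm p_k=\bm p_k+\sum_j(\bm p_j^\T Y\bm p_k)\bm p_j=(1+S)\bm p_k+o(1)
\end{equation}
in norm, in probability. The ridge weight is therefore $\bm u=Y\bm p_k/(1+S)+o(1)$. From $m_g=\bm p_k^\T\bm u+\lambda\|\bm u\|^2$ we obtain
\begin{equation}
1-m_g(k;\beta)\to\mathcal E=\frac{1+S-\lambda S_2}{(1+S)^2}=\frac{1+\dot S}{(1+S)^2}.
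\label{eq:error}
\end{equation}
The dot denotes the derivative with respect to $t=\ln(\lambda/\beta)$ at fixed $\lambda$.

Next, we compute $S$. Let $\mathcal B$ be the norm-closed unital algebra generated by the elements $\w^j\w^{*j}$. Every initial segment of a product of these elements contains at least as many letters $\w$ as $\w^*$. Consider the word $\w^*(\w b_1\w^*)\cdots(\w b_n\w^*)\w b$, where $b$ and the $b_i$ are such products. In a noncrossing pairing, the letters between the first $\w^*$ and its partner must be balanced. The partner is therefore one of the $n+1$ displayed letters $\w$. With $X=\w G\w^*=G-1$, linearity and continuity give, for $b\in\mathcal B$,
\begin{equation}
\tau(\w^*X^n\w b)=\alpha\,\tau(X^n)\tau(b)+\alpha\sum_{j=0}^{n-1}\tau(X^j)\,\tau(G\w^*X^{n-1-j}\w b).
\end{equation}
Put $Z=(G+x)^{-1}$. Multiplying by $(-1)^n(1+x)^{-n-1}$ and summing over $n$ yields
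\begin{equation}
\tau(\w^*Z\w b)=\alpha\,\tau(Z)\left[\tau(b)-\tau(\w^*Z\w bG)\right]
\end{equation}
for large $x$, and then for all $x>0$ by analyticity. Define $\omega(x)=1/[\alpha\tau(Z)]$. Replacing $b$ by $b\,(G+\omega(x))^{-1}\in\mathcal B$, we find
\begin{equation}
\tau\left[(G+x)^{-1}\w b\w^*\right]=\tau\left[(G+\omega(x))^{-1}b\right].
\label{eq:subord}
\end{equation}
The choice $b=G$ gives $\omega(\omega(x))=\omega(x)^2/(1+x)$, which is the functional equation of Ref.~\cite{ZV2026} in different variables. In terms of $\Omega(t)=\ln\omega(e^t)$, it reads
\begin{equation}
\Omega(\Omega(t))=2\Omega(t)-\ln(1+e^t).
\label{eq:functional}
\end{equation}
Applying Eq.~(\ref{eq:subord}) $k$ times, starting from $x=\lambda/\beta=e^t$, gives
\begin{equation}
\ln S=t-\Omega^{\circ(k+1)}(t)-\ln(\alpha\lambda),
\label{eq:lnS}
\end{equation}
where the superscript denotes iteration.

We now show that $\Omega$ is convex. Since $G\ge1$, we have $\Omega'=x\tau(Z^2)/\tau(Z)\in(0,1)$ and $\Omega(t)\ge t+\ln(1/\alpha)$. Since $G$ is bounded, $\Omega(t)-t$ is an analytic function of $e^{-t}$ near $0$, so $\Omega''(t)\to0$ as $t\to\infty$. Differentiating Eq.~(\ref{eq:functional}) twice gives
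\begin{equation}
\Omega'(t)^2\,\Omega''(\Omega(t))=\left[2-\Omega'(\Omega(t))\right]\Omega''(t)-\frac{e^t}{(1+e^t)^2}.
\end{equation}
If $\Omega''(t)<0$ at some $t$, this equation forces $\Omega''(\Omega(t))<\Omega''(t)$. Then $\Omega''$ stays below a negative constant along the orbit of $t$. The orbit tends to infinity, which is a contradiction.

The iterates of $\Omega$ are thus convex with slope in $(0,1)$. By Eq.~(\ref{eq:lnS}), $0<\dot S<S$ and $S\ddot S\le\dot S^2$. It follows that $(1+S)\ddot S\le\dot S^2/S+\dot S^2<\dot S(1+\dot S)$. Equation~(\ref{eq:error}) now gives
\begin{equation}
\dot{\mathcal E}=\frac{(1+S)\ddot S-2\dot S(1+\dot S)}{(1+S)^3}<0.
\end{equation}
Since $t$ decreases as $\beta$ increases, the limiting memory $1-\mathcal E$ is strictly decreasing in $\beta$.

\end{document}
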